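# Learning Generalized Nash Equilibria in Non-Monotone Quadratic Games with Minimal Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-monotone quadratic games with individual linear equality constraints, a generalized Nash equilibrium (GNE) can be learned from zero-order information if an aggregator broadcasts at every iteration. We determine how much of this coordination each game requires. Let $\Delta$ be the rank of the KKT matrix minus the sum of the ranks of its diagonal blocks over the strongly connected components of the observation graph. Then $\Delta\log_2(1/\varepsilon)+O(1)$ broadcast bits are necessary and sufficient for accuracy $\varepsilon$. If $\Delta=0$, gradient play with private random gains and a local extrapolation finds an exact GNE in polynomially many plays, without an aggregator. If $\Delta>0$, every rule without an aggregator fails on almost all instances. For noisy observations we prove a log-determinant version of the formula, with error terms independent of the conditioning of the game. For inequality constraints we characterize when a deterministic rule can learn without an aggregator.

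## I. Introduction

In a GNE problem, the actions of the other players affect both the cost and the feasible set of each player [2]. Payoff-based methods seek an equilibrium using only observed costs and constraint residuals. Their guarantees usually require shared constraints together with a convex potential or strong monotonicity [3], [4].

Tatarenko and Wey Hacker [1] dispense with these requirements for quadratic games with individual equality constraints. They minimize the squared KKT residual and obtain the rate $O(1/t)$ whenever a GNE exists. Their zero-order method needs an aggregator that broadcasts two real numbers per iteration, and their first-order method needs a communication network.

Other results reduce coordination under additional structure. The dynamics in [5], [6] avoid the exchange of multipliers when constraints are shared. Time-varying step sizes make gradient play converge in convex-concave problems [9]. Stationary uncoupled dynamics without memory cannot converge in all games [7], while game-dependent dynamics with memory locally stabilize equilibria with a nonsingular Jacobian [8]. Nonsingularity is restrictive for GNE problems, since two players with the same constraint already produce equal rows in the KKT matrix.

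We ask what the aggregator must transmit, when the players may use arbitrary memory, randomization and signalling through their actions. To our knowledge, neither the amount nor the set of games in which it vanishes was known. Our contributions are the following.

- For the whole class of games in [1], the minimal broadcast is $\Delta\log_2(1/\varepsilon)+O(1)$ bits, for an explicit integer $\Delta$. One game-independent rule for the players attains it. In particular, the aggregator can be removed exactly when $\Delta=0$ (Theorem 1).
- With one noisy observation per play, a difference of log-determinants gives upper and lower bounds that are uniform over games. It also gives an explicit rate without an aggregator (Theorem 2).
- For inequality constraints, which [1] leaves open, we give a decidable criterion for deterministic learning without an aggregator (Theorem 3).

The question follows the study of message spaces in economics [10] and of communication complexity in optimization and games [11], [12]. Here, information carried by the payoffs is free, and only the remainder is counted. We borrow several ideas: time-varying decentralized gains [13], polynomial extrapolation and its use in finite-time consensus [14], [15], signalling through actions [12], [16], and transmission of the index of a shared random sample [17].

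### A. Notations

We write $[n]=\{1,\dots,n\}$ and $\operatorname{null}M=\dim\ker M$. The $l$-th unit vector is $\mathbf 1_l$. Superscripts select the blocks of a player or a set of players. Norms are Euclidean or spectral. For a square matrix $M$, put
$$h(M)=\tfrac12\log_2\det(I+MM^\top).$$
The function $s\mapsto\frac12\log_2(1+s^2)$ is 1-Lipschitz. By Weyl's inequality for singular values, matrices of order $m$ therefore satisfy
$$|h(M)-h(M')|\le m\|M-M'\|.\tag{1}$$

## II. GNE Problem and Its Defect

There are $n\ge2$ players, and player $i$ chooses $x^i\in\mathbb R^d$. We adopt the assumptions of [1].

**Assumption 1.** Player $i$ has the cost $J_i(x)=\frac12x^\top Q_ix+r_i^\top x+k_i$, where $Q_i$ is symmetric and $J_i$ is convex in $x^i$. Its constraint is $A_ix=b_i$, with $A_i\in\mathbb R^{m_i\times nd}$.

A GNE is a joint action $x$ at which every $x^i$ minimizes $J_i(\cdot,x^{-i})$ subject to the constraint of player $i$.

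**Assumption 2.** A GNE exists.

Let $z^i=[x^i,\lambda^i]$ with $\lambda^i\in\mathbb R^{m_i}$, and let $N=nd+\sum_im_i$. Define $G\in\mathbb R^{N\times N}$ and $e\in\mathbb R^N$ by
$$(Gz+e)^i=\big[\nabla_{x^i}J_i(x)+(A_i^i)^\top\lambda^i,\ \ A_ix-b_i\big],\tag{2}$$
where $A_i^i$ consists of the columns that multiply $x^i$. The gap function of [1] is
$$F(z)=\|Gz+e\|^2.$$
By the KKT conditions, $x$ is a GNE if and only if $F(x,\lambda)=0$ for some $\lambda$. For $j\ne i$, the vector $G^{ij}z^j$ depends only on $x^j$, and we also write it as $G^{ij}x^j$.

We call $e$ the *offset*; its blocks are $e^i=[r_i^i,-b_i]$. All other coefficients form the *structure* of the game. Assumption 2 says that $e\in\operatorname{range}G$. For quantitative statements we use the bounded set
$$\mathcal E=\{-Gz^\circ:\ \|z^\circ\|^2\le2N\}.$$

When $x$ is played, player $i$ observes $o_i(x)=[J_i(x),A_ix-b_i]$. As in [1], plays need not be feasible.

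**Definition 1.** In a *protocol with $B$ bits*, the players have a common clock and random seeds, private or shared, that are independent of the offset. An aggregator knows the game, the seeds and all past observations. It broadcasts $B$ bits in total, at prescribed times. The actions and the output $z^i$ of player $i$ are measurable functions of its seeds, its past observations and the bits received. The protocol may depend on the structure. The case $B=0$ is learning *without an aggregator*.

For $j\ne i$, let $w_{ij}$ be the largest absolute coefficient in $o_i$ of a monomial involving $x^j$. It depends only on the structure. The graph $\mathcal G_\tau$ has an edge $j\to i$ when $w_{ij}>\tau$. The *observation graph* is $\mathcal G=\mathcal G_0$.

Order the strongly connected components $S_1,\dots,S_q$ of $\mathcal G$ so that no edge leads to an earlier component. Then $G$ is block lower triangular:
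$$(Gz+e)_k=G_kz_k+L_kz_{<k}+e_k.\tag{3}$$
Subscripts here refer to components, and $G_{<k}$ denotes the principal submatrix on $S_1,\dots,S_{k-1}$.

**Definition 2.** The *defect* of the structure is
$$\Delta=\operatorname{rank}G-\sum_k\operatorname{rank}G_k=\sum_k\operatorname{null}G_k-\operatorname{null}G.$$

Let $\Pi_k$ be the orthogonal projector onto $(\operatorname{range}G_k)^\perp$. Put $\Delta_1=0$ and $\Delta_k=\dim\Pi_kL_k(\ker G_{<k})$. The next identity is classical [18].

**Lemma 1.** $\Delta=\sum_k\Delta_k$.

*Proof.* A vector in $\ker G_{<k}$ extends to $\ker G_{\le k}$ exactly when $\Pi_kL_k$ annihilates it. Its extensions then form a translate of $\ker G_k$. Hence $\operatorname{null}G_{\le k}=\operatorname{null}G_{<k}-\Delta_k+\operatorname{null}G_k$. Sum over $k$. ∎

Our lower bounds use the following property, which holds by induction on time.

**(P)** *Fix the seeds and replace the broadcast by a fixed word. If no edge enters a set $S$ of players from outside, then the actions and outputs of $S$ depend on the offset only through $e^S$.*

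## III. Zero-order Approaches with Minimal Coordination

### A. Residual Estimations

Player $j$ may affect the cost of player $i$ even though $G^{ij}=0$. To use such edges, each player appends a scalar to its state: $y^i=[z^i,\mu^i]$. The joint state has dimension $\nu=N+n\le2N$.

Player $i$ privately draws standard Gaussian $a^i,u^i\in\mathbb R^d$ and $\theta_i\in\mathbb R$. Define
$$W_{ii}=\theta_i,\qquad W_{ij}=\langle\nabla_{x^j}J_i(a),u^j\rangle\quad(j\ne i),$$
and set
$$R^i(y)=\big[(Gz+e)^i,\ (W\mu)_i\big].$$
Let $H$ be the linear part of $R$. Up to the order of coordinates it is $\operatorname{blkdiag}(G,W)$, and it does not depend on $e$.

**Lemma 2.** After $2nd$ initial plays, all players can evaluate their blocks $R^i(y)$ with $2nd+2$ plays per state $y$. Almost surely, the nonzero off-diagonal blocks of $H$ correspond exactly to the edges of $\mathcal G$, and
$$\operatorname{null}H=\operatorname{null}G,\qquad\operatorname{null}H_k=\operatorname{null}G_k.$$

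*Proof.* Central differences are exact for quadratics. Thus the plays $x\pm\mathbf 1_l$, $l\in[nd]$, give player $i$ both $\nabla_{x^i}J_i(x)$ and $A_ix-b_i$. The initial plays do this at $a$.

Next, each player $j$ plays $a^j+\mu^ju^j$ and then $a^j-\mu^ju^j$. Half the difference of the two costs of player $i$ equals $\sum_j\langle\nabla_{x^j}J_i(a),u^j\rangle\mu^j$. Player $i$ knows its own term and replaces it by $\theta_i\mu^i$.

For $j\ne i$, almost surely $W_{ij}\ne0$ if and only if $J_i$ depends on $x^j$. Dependence of $A_ix$ on $x^j$ gives $G^{ij}\neq0$. Finally, every principal minor of $W$ is a nonzero polynomial in $\theta$, so it is almost surely nonzero. ∎

### B. Distributed Algorithm and Main Result

The players run primal-dual gradient play with periodic random gains. The iterates may diverge. Each player then extrapolates its own trajectory.

Put $p=4\nu^2$. For a polynomial $c(\zeta)=\sum_\ell c_\ell\zeta^\ell$, write $c[y^i]=\sum_\ell c_\ell\,y^i(\ell p)$.

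---

**Algorithm 1.** Zero-order procedure for player $i$

**Input:** the dimensions and an initial state $y^i(0)$, whose entries are zero unless the aggregator prescribes them.

1. Draw $a^i,u^i,\theta_i$ and square matrices $K^i_0,\dots,K^i_{p-1}$ with independent standard Gaussian entries.
2. For $s=0,\dots,4\nu p-1$, evaluate $R^i(y(s))$ and set
$$y^i(s+1)=y^i(s)-K^i_{s\bmod p}\,R^i(y(s)).$$
3. Find a polynomial $c$ of degree less than $2\nu$ satisfying the linear equations
$$c\equiv1\pmod{(\zeta-1)^\nu},\qquad\big(\zeta^j(\zeta-1)^\nu c\big)[y^i]=0\quad(0\le j<\nu).\tag{4}$$
4. Output the $z$-part of $c[y^i]$.

---

The algorithm takes $O(N^4)$ plays. Let $K_s=\operatorname{blkdiag}(K_s^i)_i$. The linear part of one period is
$$M=(I-K_{p-1}H)\cdots(I-K_0H).$$

**Lemma 3.** Almost surely, the algebraic multiplicity of the eigenvalue $1$ of $M$ is $\sum_k\operatorname{null}G_k$.

*Proof.* The matrix $M$ is block triangular, and its diagonal blocks are the analogous products for the $H_k$. By Lemma 2, it suffices to show that the multiplicity is $\operatorname{null}H$ when the graph of $H$ is strongly connected.

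The matrix $M$ fixes $\ker H$ pointwise. Let $V$ be the quotient of the state space by $\ker H$, and let $r=\dim V\le\nu$. We may assume $r\ge1$. The determinant of $I-M$ on $V$ is a polynomial in the gains, so it suffices to find one choice of gains for which it is nonzero.

*Elementary maps.* Let $v_l\in V$ be the class of $\mathbf 1_l$, and let $\varphi_m$ be the functional on $V$ given by row $m$ of $H$. If the coordinates $l,m$ belong to the same player, the gain $-s\mathbf 1_l\mathbf 1_m^\top$ realizes the map $I+s\,v_l\varphi_m$ in one step. We call such maps elementary. When one is invertible, its inverse is elementary with the same $l,m$.

Some such pair has $v_l\ne0$ and $\varphi_m\ne0$. For a single player this follows from $H\ne0$. Otherwise it holds because every player has an outgoing and an incoming edge. Fix such a pair $(v,\varphi)$.

*Irreducibility.* Let $U\ne0$ be invariant under all the operators $v_l\varphi_m$ above. Some $\varphi_m$ is nonzero on $U$, so $U$ contains every $v_l$ of the owner of $m$. Suppose that $U$ contains every $v_l$ of player $j$, and that $j\to i$. Then $\varphi_m(v_l)=H_{ml}\ne0$ for some $m$ of player $i$ and $l$ of player $j$. Hence $U$ contains every $v_l$ of player $i$. Strong connectivity gives $U=V$.

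Now take a nonzero vector, and consider the span of its images under products of at most $\ell$ invertible elementary maps. This span grows strictly with $\ell$ until it equals $V$. Consequently:

$(*)$ Any nonzero vector can be moved outside any proper subspace by a product of fewer than $r$ invertible elementary maps.

*Removing fixed vectors.* Suppose that a product $M'$ of elementary maps fixes some $\kappa\ne0$. Then $U=\operatorname{range}(I-M')$ is proper. We claim that some invertible product $g$ of at most $2r-2$ elementary maps satisfies
$$gv\notin U,\qquad\varphi(g^{-1}\kappa)\ne0.$$
By $(*)$, each condition can be met separately. Concatenate the two products and treat their parameters as free. Setting the parameters of one product to zero recovers the other. Each condition therefore holds off the zero set of a nonzero rational function, so both hold for generic parameters.

Put $M''=g(I+v\varphi)g^{-1}M'$. Then
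$$I-M''=(I-M')-(gv)(\varphi g^{-1}M').$$
Since $gv\notin U$, the kernel of $I-M''$ is $\ker(I-M')\cap\ker(\varphi g^{-1}M')$. It does not contain $\kappa$. Thus at most $4r$ further steps strictly reduce the fixed space.

Starting from the identity, at most $4r^2\le p$ steps leave no nonzero fixed vector. Set the remaining gains to zero. ∎

Let $P$ be the projector onto $\ker(M-I)^\nu$ along $V'=\operatorname{range}(M-I)^\nu$.

**Lemma 4.** Let $R(y^*)=0$. Then (4) is solvable, and for every solution, $c[y^i]$ is block $i$ of
$$\bar y=y^*+P\big(y(0)-y^*\big).$$

*Proof.* Write $v=y(0)-y^*=Pv+v'$ with $v'\in V'$. Then $y(\ell p)=y^*+M^\ell v$.

The characteristic polynomial $\chi$ of $M$ on $V'$ satisfies $\chi(1)\ne0$. The Chinese remainder theorem gives a multiple $c$ of $\chi$, of degree less than $2\nu$, with $c\equiv1\pmod{(\zeta-1)^\nu}$. It solves (4).

For any solution $c$, the congruence gives $c[y]=\bar y+c(M)v'$. The other equations say that block $i$ of $M^j(M-I)^\nu c(M)v'$ vanishes for $j<\nu$. By Cayley–Hamilton, it vanishes for every $j$. The inverse of $(M-I)^\nu$ on $V'$ is a polynomial in $M$. Hence block $i$ of $c(M)v'$ vanishes. ∎

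Let $B^*(\varepsilon)$ be the least $B$ for which some protocol outputs $z$ with $F(z)\le\varepsilon^2$, with probability at least $1/2$ for every $e\in\mathcal E$. Any finite number of plays is allowed.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let observations be exact. For every structure,
$$\boxed{B^*(\varepsilon)=\Delta\log_2(1/\varepsilon)+O(1)\qquad(\varepsilon\to0),}$$
where the constant depends on the structure. More precisely:

**(a)** If $\Delta=0$, Algorithm 1 almost surely outputs an exact GNE and its multipliers, from any initial state and without an aggregator.

**(b)** In general, it almost surely does so if the aggregator prescribes $\Delta$ suitable entries of the initial state.

**(c)** Let $e=-Gz^\circ$ with $z^\circ\sim\mathcal N(0,I)$. There is a constant $c_0$, depending only on the structure, such that the output of every protocol with $B$ bits satisfies
$$\Pr\Big\{\min_\lambda F(x,\lambda)\le\varepsilon^2\Big\}\le c_0\,2^B\varepsilon^\Delta.\tag{5}$$
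If $\Delta>0$ and $B<\infty$, then for almost every $e\in\operatorname{range}G$, the outputs $x(t)$ of a protocol run indefinitely converge to the set of GNE with probability zero.

*Proof.* We have $\ker H\subseteq\operatorname{range}P$. Lemmas 2 and 3 give
$$\operatorname{rank}(HP)=\sum_k\operatorname{null}G_k-\operatorname{null}G=\Delta.$$
By Lemma 4,
$$R(\bar y)=HP\big(y(0)-y^*\big).\tag{6}$$
If $\Delta=0$, this proves (a). In general, choose $\Delta$ columns that span the range of $HP$. Some $y(0)$ supported on these coordinates makes (6) vanish, which proves (b).

For the upper bound on $B^*$, take $y^*=[z^\circ,0]$. The matrix $HP$ does not depend on $e$, and the chosen $y(0)$ is linear in $z^\circ$. Hence there is a constant $c_1$ such that, with probability at least $1/2$, both $\|HP\|\le c_1$ and $\|y(0)\|\le c_1$ for all $e\in\mathcal E$. The aggregator sends the support, using $\nu$ bits, and the $\Delta$ entries to precision $\varepsilon/(c_1\sqrt\nu)$. By (6), the output has $F\le\varepsilon^2$.

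To prove (c), fix the seeds and a broadcast word. By (P), $x_{<k}$ is a function of $e_{<k}$. By (3), the event in (5) implies each of the events
$$\Omega_k=\big\{\|\Pi_k(e_k+L_kx_{<k})\|\le\varepsilon\big\}.$$
The events $\Omega_1,\dots,\Omega_{k-1}$ are determined by $e_{<k}=-G_{<k}z^\circ_{<k}$.

Given $e_{<k}$, the vector $z^\circ_{<k}$ is a known vector plus a standard Gaussian on $\ker G_{<k}$. Hence $\Pi_ke_k=-\Pi_kL_kz^\circ_{<k}$ is conditionally Gaussian, with a fixed covariance of rank $\Delta_k$. It follows that
$$\Pr\{\Omega_k\mid e_{<k}\}\le C_k\,\varepsilon^{\Delta_k},$$
with $C_k$ depending only on the structure. By Lemma 1, the probability of $\bigcap_k\Omega_k$ is at most $c_0\varepsilon^\Delta$, where $c_0=\prod_kC_k$. Summing over the $2^B$ words and averaging over the seeds gives (5).

Since $\Pr\{\|z^\circ\|^2\le2N\}\ge1/2$, we obtain $c_02^{B^*(\varepsilon)}\varepsilon^\Delta\ge1/4$. This is the lower bound on $B^*$.

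Finally, convergence to the set of GNE implies $\min_\lambda F(x(t),\lambda)\to0$. By Fatou's lemma and (5), this has probability at most $c_02^B\varepsilon^\Delta$ for every $\varepsilon>0$. The last claim follows by Fubini's theorem. ∎

**Remark 1.** Suppose that some players can also send messages along directed links. Theorem 1 remains true with these links added to $\mathcal G$. Property (P) is unchanged. In Algorithm 1, a sender transmits $\mu^j$, and the receiver adds a fixed random multiple of it to $(W\mu)_i$. Thus a communication network suffices for learning exactly when the enlarged graph has defect zero.

**Remark 2.** Definition 1 does not count messages sent to the aggregator. If the structure is known, no such messages are needed, because the players can announce the $\Delta$ numbers themselves.

Indeed, by Lemma 5(i) below, each component can learn the offsets of all players upstream of it. Suppose that $z_{<k}$ solves the first $k-1$ block rows. Then $\Pi_k(e_k+L_kz_{<k})$ lies in the known space $\Pi_kL_k(\ker G_{<k})$, and $S_k$ announces its $\Delta_k$ coordinates. The earlier players cancel it by a move in $\ker G_{<k}$, and $S_k$ solves its own block row. All these operations can be taken linear, so rounding to precision $\varepsilon$ leaves a residual $O(\varepsilon)$.

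### C. Noisy Observations

Algorithm 1 relies on exact arithmetic, and its iterates can be large. We now use bounded plays and explicit signalling to obtain bounds that are uniform over games.

**Assumption 3.** The entries of $G$ lie in $[-1,1]$. Plays lie in $[-1,1]^{nd}$, while outputs are unrestricted. Every observed coordinate carries independent $\mathcal N(0,1)$ noise.

Weak edges are of little use over a finite horizon. In this subsection, $G_k$ therefore denotes the diagonal blocks for the components of $\mathcal G_\tau$, and we put
$$\beta_\tau(\varepsilon)=h(G/\varepsilon)-\sum_kh(G_k/\varepsilon).$$
Note that $\beta_0(\varepsilon)=\Delta\log_2(1/\varepsilon)+O(1)$. We measure accuracy by the regularized gap
$$\Phi(z)=\|z\|^2+F(z)/\varepsilon^2,$$
and call $z$ an *$\varepsilon$-solution* if $\Phi(z)\le13N$.

The *ancestors* of a player are the player itself and all players with a path to it. The following lemma is proved in the Appendix.

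**Lemma 5.** The following can be done without an aggregator.

**(i)** With exact observations and known structure, $\operatorname{poly}(N)$ deterministic plays give every player the offsets of its ancestors in $\mathcal G$.

**(ii)** Let Assumption 3 hold, $e\in\mathcal E$ and $\tau,\alpha\in(0,\frac12)$. A rule depending only on the dimensions, $\tau$ and $\alpha$ uses
$$t(\tau,\alpha)=\operatorname{poly}(N)\,\tau^{-2}\log^2\frac1{\tau\alpha}$$
plays and, with probability at least $1-\alpha$, produces a graph $\hat{\mathcal G}\supseteq\mathcal G_\tau$ and estimates $\hat G,\hat e$ such that:

- all entries have error at most $\tau$;
- for $j\neq i$, $\hat G^{ij}=0$ unless $j\to i$ in $\hat{\mathcal G}$;
- each player knows the incoming edges and the rows of $(\hat G,\hat e)$ of all its ancestors in $\hat{\mathcal G}$.

**Lemma 6.** Let $G$ be any block lower triangular matrix with square diagonal blocks $G_k$, and let $e$ be any vector. Put
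$$\beta=h(G/\varepsilon)-\sum_kh(G_k/\varepsilon),\qquad\Phi_k=\|z_k\|^2+\|(Gz+e)_k\|^2/\varepsilon^2,\qquad\Phi^*=\min\Phi.$$

**(i)** We have $\beta\ge0$. If each $z_k$ in turn minimizes $\Phi_k$, then $\Phi(z)\le4^\beta\Phi^*$.

**(ii)** If each $z_k$ in turn is drawn with density proportional to $\exp(-\Phi_k/2)$, then
$$\Pr\{\Phi(z)\le\Phi^*+2N\}\ge2^{-\beta-1}\exp(-\Phi^*/2).$$

*Proof.* Scale $G$ and $e$ so that $\varepsilon=1$. Let $\psi(z)=\|z\|^2+\|Az+v\|^2$ on $\mathbb R^m$. Completing the square gives
$$\min\psi=v^\top(I+AA^\top)^{-1}v,\qquad\int\exp(-\psi/2)=(2\pi)^{m/2}\,2^{-h(A)}\exp(-\tfrac12\min\psi).\tag{7}$$

(i) The vectors $v_k=e_k+L_kz_{<k}$ satisfy $v=Te$, where $T$ is block triangular with identity diagonal blocks. By (7),
$$\Phi(z)=e^\top T^\top\operatorname{blkdiag}(I+G_kG_k^\top)^{-1}Te,\qquad\Phi^*=e^\top(I+GG^\top)^{-1}e.$$
The first quadratic form dominates the second, so their generalized eigenvalues are at least $1$. Since $\det T=1$, the product of these eigenvalues is $4^\beta$. Thus $\beta\ge0$, and each eigenvalue is at most $4^\beta$.

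(ii) By (7), the product of the normalizing constants is at most $(2\pi)^{N/2}2^{-\sum_kh(G_k)}$. The density of $z$ is therefore at least $2^{-\beta}\exp(-\Phi^*/2)$ times the probability density proportional to $\exp(-\Phi/2)$. Under the latter, $\Phi-\Phi^*$ is $\chi^2_N$-distributed. It is at most $2N$ with probability at least $1/2$. ∎

**Theorem 2.** Let Assumptions 1–3 hold. Let $0<\varepsilon\le1$, $0<\tau\le\varepsilon/N^2$ and $\beta=\beta_\tau(\varepsilon)$.

**(a)** With $t(\tau,\frac14)$ plays and at most $\beta+6N$ bits, the players can output an $\varepsilon$-solution with probability at least $1/2$, for every $e\in\mathcal E$.

**(b)** Every protocol with this guarantee and at most $1/(144N^5\tau^2)$ plays uses at least
$$\beta-N\log_2(\varepsilon/\tau)-6N$$
bits.

**(c)** Without an aggregator, $t(\tau,\alpha)$ plays give $F(z)\le576\cdot4^\beta N\varepsilon^2$ with probability at least $1-\alpha$, for every $e\in\mathcal E$.

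In (a) and (c), the players need no knowledge of the structure beyond its dimensions.

*Proof.* Let $\tilde G$ be the block lower triangular part of $G$ for an ordering of the components of $\mathcal G_\tau$ as in (3). The deleted entries are at most $\tau$ in absolute value, so $\|G-\tilde G\|\le N\tau$.

*Upper bounds.* Run the rule of Lemma 5(ii) and suppose that it succeeds. Define $\hat\beta$ and $\hat\Phi$ from $\hat G,\hat e$ and the components of $\hat{\mathcal G}$.

Each such component $S$ is a union of components of $\mathcal G_\tau$. Lemma 6(i) gives $h(\tilde G^{SS}/\varepsilon)\ge\sum_{S_k\subseteq S}h(G_k/\varepsilon)$. Also $\|\hat G-G\|\le N\tau$ and $\|\hat G-\tilde G\|\le2N\tau$. By (1),
$$0\le\hat\beta\le\beta+3N^2\tau/\varepsilon\le\beta+3.$$
The true and estimated residuals at $z$ differ by at most $\varepsilon(\|z\|+1)/N$. Since $N\ge2$,
$$\Phi\le2\hat\Phi+1,\qquad\min\hat\Phi\le\hat\Phi(z^\circ)\le4N.\tag{8}$$

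For (c), use the sequential minimizer of Lemma 6(i). Each player can compute its block from the rows of its ancestors. By (8), $\Phi(z)\le8N4^{\hat\beta}+1\le9N4^{\beta+3}$.

For (a), let $B=\lceil\beta+3N+5\rceil\le\beta+6N$. Shared Gaussian seeds define $2^B$ independent samples as in Lemma 6(ii), and each player can compute its block of any sample. Each sample has $\hat\Phi\le6N$ with probability at least $2^{-\beta-4-3N}$. Such a sample is an $\varepsilon$-solution by (8). The aggregator broadcasts the index of one, if one exists. The overall success probability is at least $\frac34(1-\exp(-2))>\frac12$.

*Lower bound.* Draw $z^\circ$ and $\xi$ independently from $\mathcal N(0,I)$, and put $e=-Gz^\circ$. The protocol succeeds with probability at least $1/4$.

Run the same protocol with modified observation functions $\tilde o_i$. These use the offset $\tilde e=e+\tau\xi$ and omit all monomials involving a player $j\neq i$ with $w_{ij}\le\tau$. The aggregator is still given the original game, and success is still measured in that game.

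There are at most $N$ observed coordinates, each with at most $2N^2$ nonconstant monomials. Thus
$$\mathbb E_\xi\sup_{x\in[-1,1]^{nd}}\|o(x)-\tilde o(x)\|^2\le8N^5\tau^2+2N\tau^2\,\mathbb E\|\xi\|^2\le9N^5\tau^2.$$
By the chain rule, the relative entropy between the two runs of $t$ plays is at most $9tN^5\tau^2/2\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

Also, $\Pr\{\|\xi\|^2>16N\}\le1/16$. So with probability at least $1/16$, the modified run has both $\Phi(z)\le13N$ and $\|\xi\|^2\le16N$. On this event $\|\tilde Gz+\tilde e\|\le(\frac32\sqrt{13}+1)\varepsilon\sqrt N$, and hence
$$\|z\|^2+\|\tilde Gz+\tilde e\|^2/\varepsilon^2\le55N.\tag{9}$$

Fix the seeds, the noise and a broadcast word. By (P), $z_{<k}$ is a function of $\tilde e_{<k}$. Put $v_k=\tilde e_k+L_kz_{<k}$, with $L_k$ taken from $\tilde G$. The map $\tilde e\mapsto v$ translates each block by a measurable function of the earlier blocks. It therefore preserves Lebesgue measure.

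By (7), inequality (9) forces
$$\sum_kv_k^\top(\varepsilon^2I+G_kG_k^\top)^{-1}v_k\le55N.$$
A ball of radius $\sqrt{55N}$ in $\mathbb R^N$ has volume at most $(2\pi\cdot150)^{N/2}$. So the set of $\tilde e$ satisfying (9) has volume at most
$$(2\pi\cdot150)^{N/2}\,\varepsilon^N\,2^{\sum_kh(G_k/\varepsilon)}.$$
The vector $\tilde e$ is Gaussian with covariance $\tau^2I+GG^\top$. Since $\tau\le\varepsilon$, its density is at most $(2\pi)^{-N/2}\tau^{-N}2^{-h(G/\varepsilon)}$. Multiplying, summing over words and averaging, we get
$$\tfrac1{16}\le2^B\,150^{N/2}(\varepsilon/\tau)^N2^{-\beta}.$$
Since $4+\frac N2\log_2150\le6N$, claim (b) follows. ∎

**Remark 3.** The numbers of plays in (a) and (b) differ by a factor polynomial in $N$ and $\log(1/\tau)$. The numbers of bits differ by $O(N\log(\varepsilon/\tau))$. Neither discrepancy involves the Polyak–Łojasiewicz constant that governs the method of [1]. We do not claim that the aggregator's search in (a) is computationally efficient.

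For a fixed structure with $\Delta=0$, take $\tau=\varepsilon/N^2$. Then $\beta$ stays bounded as $\varepsilon\to0$, and (c) gives $F=O(\log^2t/t)$ at any fixed confidence level. If $\mathcal G_\tau$ is strongly connected, then $\beta=0$, however singular $G$ is.

### D. Inequality Constraints

We return to exact observations and allow any of the constraint rows to be inequalities. The objects $G$, $e$ and $\mathcal G$ are defined as before.

For a set $S$ of players, let $E_S(f)$ be the set of GNE of the game among $S$ when their offset is $f$ and all other actions are zero. If the others play $x^{-S}$, the equilibrium set of $S$ is $E_S(e^S+G^{S,-S}x^{-S})$. Put
$$\Theta_S=\{f:\ E_S(f)\ne\emptyset\}.$$
This set contains $0$, because the zero action is then an equilibrium.

For a component $S$ of $\mathcal G$, let $D$ be the set of players outside $S$ that are reachable from $S$. Call $x\in E_S(f)$ *dominant* if
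$$\Theta_D+G^{DS}(x-x')\subseteq\Theta_D\qquad\text{for all }x'\in E_S(f).$$
In words, replacing another equilibrium by $x$ never destroys solvability downstream. If $D$ is empty, every equilibrium is dominant.

**Theorem 3.** For a given structure, the following are equivalent.

**(i)** Some deterministic protocol without an aggregator has outputs converging to a GNE for every offset that admits one.

**(ii)** For every component $S$ and every $f\in\Theta_S$, the set $E_S(f)$ has a dominant element.

If they hold, $\operatorname{poly}(N)$ plays suffice to output an exact GNE. For rational structures, (ii) is decidable.

*Proof.* Assume (i), and fix $S$ and $f\in\Theta_S$. Let $U=[n]\setminus(S\cup D)$. No edge enters $U$ or $U\cup S$ from outside.

For the offset $0$, the outputs of $U$ converge to some $\bar x^U\in E_U(0)$. By (P), they have this limit whenever $e^U=0$. Given $x'\in E_S(f)$ and $g\in\Theta_D$, set
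$$e^U=0,\qquad e^S=f-G^{SU}\bar x^U,\qquad e^D=g-G^{DU}\bar x^U-G^{DS}x'.$$
This game has a GNE extending $(\bar x^U,x')$, so the outputs converge to some GNE $\bar x$. Thus $\bar x^S\in E_S(f)$ and $g+G^{DS}(\bar x^S-x')\in\Theta_D$. By (P), $\bar x^S$ does not depend on $x'$ or $g$. Hence it is dominant.

The KKT conditions describe $E_S(f)$ by linear equations, linear inequalities and disjunctions. Therefore dominance is a semialgebraic relation, and (ii) is a first-order sentence over the reals. This gives decidability. Under (ii), it also gives a semialgebraic selection of dominant elements.

Assume (ii). The players first apply Lemma 5(i). In the order $S_1,\dots,S_q$, each component takes its selected dominant equilibrium given the earlier choices. Every player can compute its action from the offsets of its ancestors.

We show inductively that some GNE agrees with all choices made so far. This holds initially by assumption. Suppose that a GNE $x$ agrees with the choices before $S=S_k$. Then $x^S$ belongs to the equilibrium set from which $S$ selects. Replace $x^S$ by the selected element. The players outside $S\cup D$ are unaffected. By dominance, the game among $D$ still has an equilibrium. Replacing $x^D$ by it affects nobody outside $D$ and changes no earlier choice. This completes the induction. ∎

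**Remark 4.** Here knowledge of the structure can be essential, in contrast to Theorem 1(a). Let player 1 be indifferent over an interval, and let it not observe player 2. If player 2 requires $x^1\le b_2$, player 1 must choose the left endpoint. If player 2 requires $-x^1\le b_2$, it must choose the right one. No single rule serves both structures.

## IV. An Example

Consider four players with scalar actions and costs $J_i=\frac12(x^i)^2+r_i^ix^i$. Their respective constraints are
$$x^1+x^2=b_1,\qquad x^1+x^2=b_2,\qquad x^3+x^4-x^1=b_3,\qquad x^3+x^4=b_4.$$
The game is strongly monotone, and every player always has a feasible action. A GNE exists exactly when $b_1=b_2$.

The components are $\{1,2\}$ and $\{3,4\}$. The matrix $G$ has rank $7$ and each diagonal block has rank $3$, so $\Delta=1$. The number that must be transmitted is $x^1=b_4-b_3$. Disjoint copies of this game give $\Delta=n/4$, so even strongly monotone games can require a broadcast that grows linearly with the number of players.

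Now add a term $\gamma x^3$ to $J_1$, with $0<\gamma<1$. This changes neither $G$ nor the equilibria. It does make $\mathcal G$ strongly connected, so $\Delta=0$ and Algorithm 1 needs no aggregator. Under noise,
$$\beta_\tau(\varepsilon)=\log_2(1/\varepsilon)+O(1)\ \text{ for }\gamma\le\tau<1,\qquad\beta_\tau(\varepsilon)=0\ \text{ for }\tau<\gamma.$$
By Theorem 2, for accuracy of order $t^{-1/2}$ the aggregator becomes dispensable at about $\gamma^{-2}$ plays, up to logarithmic factors.

The two players in the numerical example of [1] observe each other, so that game also has $\Delta=0$.

## V. Conclusion

For quadratic games with individual equality constraints, one integer determines the coordination needed for zero-order learning. It is the leading coefficient of the minimal broadcast length, and it vanishes exactly when the aggregator can be removed. A log-determinant takes its place under noise. With inequality constraints, deterministic learning without an aggregator is equivalent to the existence of dominant equilibria. The minimal broadcast length for inequality constraints remains open.

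## Appendix

### A. Proof of Lemma 5(i)

The plays $\pm\mathbf 1_l$ give each player its own offset. Let $j\to i$ be an edge. There are a point $a$ and a direction $u$ supported on block $j$ such that some coordinate of $o_i$ has a nonzero derivative at $a$ along $u$. This derivative is determined by the structure. The two plays $a\pm su$ therefore transmit any real number $s$ from $j$ to $i$, and only $j$ needs to know $s$. Forwarding all known offsets along every edge, $n$ times, proves the claim. ∎

### B. Proof of Lemma 5(ii)

The procedure below has $\operatorname{poly}(N)\log(1/\tau)$ steps. Each step is played $O(\tau^{-2}\log(N/(\tau\alpha)))$ times, and the observations are averaged. By the Gaussian tail bound and a union bound, with probability at least $1-\alpha$ all averages have error at most $\eta=\tau/100$. We work on this event.

*Estimation.* The players go through the set
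$$\mathcal X=\{0,\ \pm\mathbf 1_l,\ \mathbf 1_l+\mathbf 1_m:\ l\ne m\}.$$
First and second differences give each player its rows of $(G,e)$, with entrywise error at most $4\eta$.

*Edges.* Call two points of $\mathcal X$ a $j$-pair if they differ only in block $j$. Player $i$ declares $j\to i$ if, for some $j$-pair, some coordinate of its two measurements differs by at least $\tau/4$.

Every coefficient of $o_i$ involving $x^j$ is a combination of at most two differences over $j$-pairs, with weights of absolute value at most $1$. If $w_{ij}>\tau$, one such difference exceeds $\tau/2$, so the edge is declared. For undeclared edges, player $i$ sets $\hat G^{ij}=0$, with error at most $\tau$.

It rounds its other estimates to multiples of $\tau/2$, which keeps their errors below $\tau$. The entries of $e\in\mathcal E$ are at most $2N$ in absolute value. Hence the player's record of edges and rows has $O(N^2\log(N/\tau))$ bits.

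*Transmission.* To let player $j$ send one bit, the players go through all $j$-pairs $(x,x')$ in a fixed order. The others play their common blocks, and $j$ plays $x^j$ or $x'^j$ according to the bit. A player who declared $j\to i$ examines the pair and coordinate that triggered the declaration. The new measurement is within $2\eta$ of the correct stored value, and the two stored values differ by at least $25\eta$. The bit is therefore decoded correctly.

In each of $n$ rounds, the players take turns sending all records they know, in a fixed-length format. Every player then holds the records of all its ancestors. ∎
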